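# Risk-Averse Multi-Armed Bandit Problems with Unknown Tails: One Policy Is Minimax on Every Tail Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandits under the mean-variance of the observed rewards have been analyzed for light-tailed rewards, where the model-independent regret has order $T^{2/3}$. We determine the minimax regret of every tail class, up to a factor independent of the horizon $T$ and the number of arms $K$. Under a bound on the $p$th moment, $2\le p\le4$, it is $K^{(p-2)/(2p-2)}T^{p/(2p-2)}$. Our main result is that one policy, given no information about the rewards, attains the minimax order on all tail classes at once, with no logarithmic loss. With a screening step, the policy also attains the exact optimal coefficient of $\log T$ on every finite-variance model with a unique best arm, and it remains minimax on every tail class with a bounded moment of order above two. Both kinds of adaptation are known to be impossible for risk-neutral bandits.

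## I. Introduction

### A. Risk-Neutral MAB

In a multi-armed bandit (MAB) problem, a player chooses one of $K$ arms at each of $T$ times and observes a reward drawn from that arm's unknown distribution. The risk-neutral player maximizes the expected total reward. The model-specific regret then has order $\log T$ [3], [4]. If $\mathbb E|X|^p\le1$ for a known $p\in(1,2]$, the model-independent regret has order $K^{1-1/p}T^{1/p}$ [5], [6].

These guarantees need prior knowledge of the tails, because an arm that looks poor may hide a rare, large reward. Without a known tail bound, every consistent policy has super-logarithmic regret [7]. If only $p$ is unknown, every policy exceeds the minimax regret by a power of $T$ on some moment class [8], [9].

### B. Risk-Averse MAB

The mean-variance of a distribution $f$ is $\xi(f)=\sigma^2(f)-\rho\mu(f)$, where $\rho>0$ is the risk tolerance. Sani, Lazaric and Munos [2] proposed minimizing the empirical mean-variance of the reward sequence. Vakili and Zhao [1] showed that, for light tails, the model-specific and model-independent regret orders are $\log T$ and $T^{2/3}$. Both papers ask whether one policy can perform well in both settings.

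These results show that risk aversion makes learning slower in the worst case. We show that it also removes the need to know the tails (Table I). In particular, we answer the question of [1], [2] with a policy whose only inputs are $K$, $T$ and $\rho$.

| | Risk-neutral MAB | Risk-averse MAB |
|---|---|---|
| Minimax regret if $\mathbb E\lvert X\rvert^p\le1$ | $K^{1-1/p}T^{1/p}$, $1<p\le2$ | $K^{\frac{p-2}{2p-2}}T^{\frac p{2p-2}}$, $2\le p\le4$ |
| One policy minimax for all $p$ | impossible [8] | Corollary 1 |
| Logarithmic regret with no tail bound | impossible [7] | Theorem 4 |

*Table I. Learning with heavy or unknown tails.*

The starting point is that a large outlier of either sign increases the mean-variance, so clipping the rewards is always optimistic. Optimism alone does not suffice. An optimistic policy alternates between tied arms with different means, which causes linear regret [2]. The player must settle on one arm, and the right time to settle depends on tails that may not yet have been observed. It is of order $T^{2/3}$ for $p=4$ and $T^{3/4}$ for $p=3$.

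Our policy settles provisionally and records a lower estimate of the best mean-variance. It reopens the search only when its arm exceeds that estimate by a tolerance proportional to the time already spent.

### C. Motivating Applications

The criterion describes an investor who wants high returns and low volatility over time. Reported tail exponents of asset returns typically lie between two and five [10]. The variance is then finite, but the fourth moment may not be, and the exponent is hard to estimate. Our results apply throughout this range.

### D. Related Work

The closest works are [1] and [2]. The model-independent upper bound of [2] is $O(KT^{2/3})$ for rewards in $[0,1]$, and the lower bound of [1] is for two light-tailed arms. Later studies treat general criteria of the empirical distribution [11] and Thompson sampling in parametric models [12]. Chang [13] reports exact logarithmic constants for an additive risk regret, with sub-Gaussian rewards of bounded density. Distribution-oblivious risk-aware methods for best-arm identification appear in [14]. We know of no earlier minimax characterization for the mean-variance of heavy-tailed observations, even with known tails.

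Risk-neutral policies can adapt under extra assumptions on the best arm, for instance that truncation does not lower its mean [8], [15], [16]. Here the corresponding property follows from the objective.

We use several known tools: truncation [5], a logarithmic transform in the style of Catoni [17], and repeated halving of the set of arms [18], [19]. The comparison of estimates across scales is in the spirit of Lepski [20]. The screening step uses an empirical-likelihood index [21], [22], analyzed by the mixture argument of [23], [24].

## II. Problem Formulation and Preliminaries

Let $2\le K\le T$. A model $\mathcal F=(f_1,\dots,f_K)$ consists of distributions on $\mathbb R$ with finite variance. At time $t$, a possibly randomized policy $\pi$ chooses an arm $\pi(t)$ from the past observations and receives an independent reward $X_t\sim f_{\pi(t)}$. Policies may depend on $T$. With $\overline X=T^{-1}\sum_tX_t$, define

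$$\xi_\pi(T)=\mathbb E\sum_{t=1}^T\big[(X_t-\overline X)^2-\rho X_t\big],\qquad R_\pi(T;\mathcal F)=\xi_\pi(T)-\inf_{\pi'}\xi_{\pi'}(T).$$

As in [1], the benchmark is the best adaptive policy for the known model.

Dividing all rewards by $\rho$ divides the regret by $\rho^2$ and makes the risk tolerance one. **We therefore take $\rho=1$.**

### A. Notations

Write $\mu_i=\mu(f_i)$ and $\xi_i=\xi(f_i)$. Let $*$ be an arm minimizing $\xi_i$, and put $\Delta_i=\xi_i-\xi_*$ and $\Gamma_i=\mu_i-\mu_*$. Let $\tau_i$ be the number of plays of arm $i$, and let $r=T/K$. Throughout, $B^2$ bounds the second moments of the arms and is unknown to the player. The KL divergence is $I(f,g)$, the point mass at $x$ is $\delta_x$, and $C$ denotes absolute constants.

### B. Tail Classes

*Definition.* A set $\mathcal P$ of distributions is a *tail class* if:

1. it is convex;
2. whenever it contains the law of $X$ and $|X'|\le|X|$, it contains the law of $X'$;
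3. it contains $\delta_b$ for some $b>0$, and its second moments are bounded.

Examples include classes defined by a bound on $|X|$, on a moment, on an Orlicz norm, or on $\mathbb P[|X|>x]$. Define

$$\beta_f(u)=\mathbb E_f\big[X^2\min\{1,X^2/u^2\}\big],\qquad \beta_{\mathcal P}(u)=\sup_{f\in\mathcal P}\beta_f(u).$$

The function $\beta_{\mathcal P}$ is positive and nonincreasing. It is continuous because $u^2\beta_{\mathcal P}(u)$ is nondecreasing. Hence the equation

$$\varepsilon=\beta_{\mathcal P}(\varepsilon\sqrt r)$$

has a unique positive solution $\varepsilon_{\mathcal P}(r)$. Since $\delta_b\in\mathcal P$,

$$\varepsilon_{\mathcal P}(r)\ge\min\{b^2,b^{4/3}\}\,r^{-1/3}.\tag{1}$$

### C. An Optimistic Estimate of the Mean-Variance

Fix $u\ge1$ and let $h=6u^2$. Play an arm twice and clip the two rewards to $[-u,u]$, obtaining $Y$ and $Y'$. Their *score at level $u$* is

$$W=h\log(1+Z/h),\qquad Z=\tfrac12(Y-Y')^2-\tfrac12(Y+Y').$$

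**Lemma 1.** *Suppose the arm has law $f$ and $u\ge1+B$. Let $w=\mathbb EW$ and $\bar\beta=\beta_f(u)+u^{-2}$, and let $z$ be the average of $m$ independent scores. Then:*

*(a) $\mathbb P[z>\xi(f)+y]\le e^{-my/h}$ for $y\ge0$, and so $\mathbb E(z-\xi(f))_+\le h/m$;*

*(b) $\xi(f)-5\bar\beta\le w\le\xi(f)$;*

*(c) $|W-w|\le h$ and $\operatorname{Var}W\le3h\bar\beta$.*

*Proof:* See Appendix A.

The bound in (a) does not involve the tails.

## III. The Known Model Case

The optimal policy for a known model need not play a single arm [1]. We handle this through a proxy. Let $\overline\mu=T^{-1}\sum_t\mu_{\pi(t)}$ and

$$V=\sum_t(\mu_{\pi(t)}-\overline\mu)^2=\frac1T\sum_{i<j}\tau_i\tau_j(\mu_i-\mu_j)^2,\qquad \widetilde R_\pi=\mathbb E\Big[\sum_i\tau_i\Delta_i+V\Big].$$

The next lemma is a version of the decompositions in [1], [2] that needs only second moments.

**Lemma 2.** *For every policy:*

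*(a) $|R_\pi-\widetilde R_\pi|\le6B^2\sqrt T$;*

*(b) if the best arm is unique, then $|R_\pi-\widetilde R_\pi|\le C_{\mathcal F}\big(1+\widetilde R_\pi^{1/2}\big)$, where $C_{\mathcal F}$ depends only on the model.*

*Proof:* See Appendix B.

We have $\Delta_i\le B^2+2B$, and $V\le\sum_t(\mu_{\pi(t)}-\mu_J)^2$ for every arm $J$. Thus, if at most $H$ plays go to arms other than $J$, where $H$ and $J$ may be random,

$$\widetilde R_\pi\le5(1+B)^2\,\mathbb EH+T\,\mathbb E\Delta_J.\tag{2}$$

## IV. Model-Independent Regret

### A. Lower Bounds on Model-Independent Regret

**Theorem 1.** *For every tail class $\mathcal P$ there are $c>0$ and $T_0$ such that, for all $T\ge T_0$, all $2\le K\le T$, and every policy $\pi$,*

$$\sup_{\mathcal F\in\mathcal P^K}R_\pi(T;\mathcal F)\ge c\,T\varepsilon_{\mathcal P}(T/K).$$

*Proof:* As in [1], we use arms whose means differ but whose mean-variances are hard to distinguish. Low regret forces the policy to neglect some arm, and we improve that arm by thinning its tails. See Appendix C.

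### B. A Risk-Averse Learning Policy

For $k=0,1,\dots$, define a sample size, a tolerance and a clipping level by

$$n_k=2^k\lceil r^{2/3}\rceil,\qquad \lambda_k=n_k/r,\qquad u_k=\lambda_k\sqrt r.$$

Then $u_k\ge r^{1/6}$, and at level $u_k$ we have $h=6n_k\lambda_k$. Every score below uses fresh rewards.

**Search$(k)$.** Let $S_0$ contain all arms. For $s=0,\dots,L=\lceil\log_2K\rceil$:

1. For each arm in $S_s$, average $\lceil(3/2)^sn_k\rceil$ scores at level $u_k$.
2. Let $S_{s+1}$ contain the $\lceil|S_s|/2\rceil$ arms with the smallest averages. Let $c_s$ be the largest average among them.

The sets $S_L=S_{L+1}$ consist of one arm $J$. Return $J$ and $\ell=\min_sc_s$.

**The MV-SV (search and verify) policy.** In stage $0$, obtain $(J,\ell)$ from Search$(0)$. In each stage $k\ge1$:

1. Play $J$ to collect $Kn_k$ scores at level $u_k$, with average $z_k$.
2. If $z_k>\ell+250\lambda_k$, replace $(J,\ell)$ by the output of Search$(k)$.

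Stop after $T$ plays.

For a nonnegative random variable $U$, write $U\preceq s$ if $\mathbb E\exp(U/s)\le15$. This implies $\mathbb EU\le3s$. By convexity, $U\preceq s$ and $U'\preceq s'$ imply $U+U'\preceq s+s'$, without independence. Put

$$\theta_j=(j+1)\log2,\qquad \bar\beta_k=\max_i\beta_{f_i}(u_k)+u_k^{-2}.$$

**Lemma 3.** *Suppose $u_k\ge1+B$. Then Search$(k)$ satisfies:*

*(a) it uses at most $32Kn_k$ plays;*

*(b) $\mathbb E(\ell-\xi_*)_+\le18\lambda_k$;*

*(c) if $\bar\beta_k\le2^{1-j}\lambda_k$ for an integer $j\ge0$, then $\xi_J\le\ell+5\bar\beta_k+D$ for some $D\preceq100\lambda_k/\theta_j$.*

*Proof:* See Appendix D.

By (b), $\ell$ is a valid lower estimate even when the search is too short to reveal the tails.

**Theorem 2.** *For every model and every $\varepsilon>0$ with $\max_i\beta_{f_i}(\varepsilon\sqrt r)\le\varepsilon$,*

$$R_{\text{MV-SV}}(T;\mathcal F)\le C(1+B)^4\,T\max\{\varepsilon,r^{-1/3}\}.$$

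*Proof:* Consider the first stage whose tolerance reaches $\varepsilon$. A search $j$ stages later costs $2^j$ times as much, but we show that its probability is $O(4^{-j})$. See Appendix E.

Substituting $u=x\sqrt r$ shows that $\inf_u\{u\sqrt{KT}+T\beta_{\mathcal P}(u)\}$ lies between $T\varepsilon_{\mathcal P}(r)$ and $2T\varepsilon_{\mathcal P}(r)$. Theorems 1 and 2, together with (1), now give the main result.

**Corollary 1.** *For every tail class $\mathcal P$, all $T\ge T_0$ and all $2\le K\le T$,*

$$\sup_{\mathcal F\in\mathcal P^K}R_{\text{MV-SV}}(T;\mathcal F)\ \asymp\ \inf_\pi\sup_{\mathcal F\in\mathcal P^K}R_\pi(T;\mathcal F)\ \asymp\ \inf_{u>0}\big\{u\sqrt{KT}+T\beta_{\mathcal P}(u)\big\}.$$

*The constants depend only on $\mathcal P$, and MV-SV does not depend on $\mathcal P$.*

For fixed $K$, the minimax regret is therefore sublinear exactly when $\beta_{\mathcal P}(u)\to0$, that is, when $X^2$ is uniformly integrable over $\mathcal P$. Table II gives examples.

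| Class | Order of $\beta_{\mathcal P}(u)$, $u\to\infty$ | Minimax regret |
|---|---|---|
| bounded, sub-Gaussian, or $\mathbb EX^4\le1$ | $u^{-2}$ | $K^{1/3}T^{2/3}$ |
| $\mathbb P[\lvert X\rvert>x]\le x^{-4}$ | $u^{-2}\log u$ | $K^{1/3}T^{2/3}\log^{1/3}(eT/K)$ |
| $\mathbb E\lvert X\rvert^p\le1$, $2<p<4$ | $u^{2-p}$ | $K^{\frac{p-2}{2p-2}}T^{\frac p{2p-2}}$ |
| $\mathbb E[X^2\log^a(e+\lvert X\rvert)]\le1$, $a>0$ | $\log^{-a}u$ | $T/\log^a(eT/K)$ |
| $\mathbb EX^2\le1$ | $1$ | $T$ |

*Table II. Regret orders, all attained by the same policy.*

## V. Model-Specific Regret

### A. Lower Bounds on Model-Specific Regret

Define

$$\underline I(f,x)=\inf\{I(f,g):\ g\text{ has finite variance and }\xi(g)\le x\},\qquad I_i=\underline I(f_i,\xi_*).$$

No common tail bound is imposed on $g$. The risk-neutral analogue of this quantity is always zero.

Let $\widehat f_{i,n}$ be the empirical distribution of the first $n$ rewards of arm $i$. Define the index

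$$\eta_i(n)=\inf\big\{x:\ n\,\underline I(\widehat f_{i,n},x)<\log(r(n+1))\big\},\qquad \eta_i(0)=-\infty.$$

**Lemma 4.** *Let $f$ have finite variance.*

*(a) If $f^{(n)}\to f$ weakly and $x_n\to x$, then $\liminf_n\underline I(f^{(n)},x_n)\ge\underline I(f,x)$.*

*(b) If $x<\xi(f)$, then $0<\underline I(f,x)<\infty$. Requiring $\xi(g)<x$ does not change the infimum.*

*(c) For each arm $i$, with probability at least $1-1/r$, we have $\eta_i(n)\le\xi_i$ for all $n$.*

*Proof:* See Appendix F.

Call a policy *consistent* if its regret is $o(T^a)$ for all $a>0$ on every finite-variance model with a unique best arm. For such a model, put

$$C^*(\mathcal F)=\sum_{i\ne*}\frac{\Delta_i+\Gamma_i^2}{I_i}.$$

**Theorem 3.** *On every such model, every consistent policy satisfies $\liminf_{T\to\infty}R_\pi(T;\mathcal F)/\log T\ge C^*(\mathcal F)$.*

*Proof:* This follows from the change-of-measure argument of [1], [3], [4]. See Appendix G.

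### B. A Single Policy for Both Settings

**The MV-SV$^+$ policy.** Let $\gamma=1/\log(er)$.

1. Repeatedly play an arm with the smallest current index, until some arm $J$ has been played $n_0$ times.
2. Collect $n_0$ fresh scores of $J$ at level $u_0$, with average $z$.
3. Play each other arm until its index is at least $z+\gamma$ or it has been played $n_0$ times in total.
4. If all these indices reached $z+\gamma$, play $J$ for the remaining time. Otherwise start MV-SV with the same $r$.

Again, stop after $T$ plays.

**Theorem 4.** *(a) On every finite-variance model with a unique best arm,*

$$\lim_{T\to\infty}\frac{R_{\text{MV-SV}^+}(T;\mathcal F)}{\log T}=C^*(\mathcal F).$$

*(b) For every tail class with $\beta_{\mathcal P}(u)\log u\to0$, there is $C_{\mathcal P}$ such that, for all $2\le K\le T$,*

$$\sup_{\mathcal F\in\mathcal P^K}R_{\text{MV-SV}^+}(T;\mathcal F)\le C_{\mathcal P}\,T\varepsilon_{\mathcal P}(T/K).$$

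*Proof:* See Appendix H.

The condition in (b) holds whenever some moment of order above two is bounded on $\mathcal P$.

## VI. Conclusion and Discussion

Under the mean-variance of observations, the tails determine the minimax regret through the single function $\beta_{\mathcal P}$. Knowing the tail class in advance improves the regret by at most a constant factor.

This does not conflict with the risk-neutral impossibility results, because the limit $\rho\to\infty$ is singular. In the original units, (6) in Appendix F gives $I_i\le\log(1+4\Delta_i/\rho^2)$, which tends to zero as $\rho$ grows.

The results have some limits. The policies use the horizon. The constants in Corollary 1 depend on the scale of the class relative to $\rho$, and we do not claim that this dependence is optimal. The logarithmic guarantee requires a unique best arm.

## Appendix A: Proof of Lemma 1

For any distribution with finite variance,

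$$\xi(f)=\min_y\{\mathbb E_f(X-y)^2-y+\tfrac14\},\tag{3}$$

with minimizer $y=\mu(f)+\frac12$. This point lies in $[-u,u]$, so clipping gives $|Y-y|\le|X-y|$. Since $\mathbb EZ$ is the mean-variance of $Y$, it follows that $\mathbb EZ\le\xi(f)$. Therefore

$$\mathbb Ee^{W/h}=1+\mathbb EZ/h\le e^{\xi(f)/h}.$$

Markov's inequality gives (a), and Jensen's inequality gives $w\le\xi(f)$.

Write $\beta=\beta_f(u)$. Then $\mathbb E[X^2-Y^2]\le\beta$, $\mathbb E|X-Y|\le\beta/u$ and $\mathbb EY^4\le u^2\beta$. Hence

$$\xi(f)-\mathbb EZ=\mathbb E[X^2-Y^2]-(\mathbb EX-\mathbb EY)(\mathbb EX+\mathbb EY+1)\le3\beta$$

and

$$\mathbb EZ^2\le8\mathbb EY^4+2\mathbb EY^2\le9\mathbb EY^4+1\le9u^2\bar\beta.$$

We have $-1/6\le Z/h\le1/2$. On this interval $\log(1+x)\ge x-x^2$, so $w\ge\mathbb EZ-\mathbb EZ^2/h\ge\xi(f)-5\bar\beta$. This proves (b).

On the same interval, $\log(1+x)$ is $6/5$-Lipschitz and its range has length less than one. Thus $|W-w|\le h$ and $\operatorname{Var}W\le(6/5)^2\,9u^2\bar\beta\le3h\bar\beta$. ∎

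## Appendix B: Proof of Lemma 2

The martingale sum $M=\sum_t(X_t-\mu_{\pi(t)})$ has $\mathbb EM=0$ and $\mathbb EM^2\le B^2T$. Expand

$$\sum_t(X_t-\overline X)^2=\sum_tX_t^2-(T\overline\mu+M)^2/T.$$

For any constant $c$, this gives

$$\xi_\pi(T)-T\xi_*-\widetilde R_\pi=-2\mathbb E[(\overline\mu-c)M]-\mathbb EM^2/T.\tag{4}$$

With $c=0$, the right side has absolute value at most $3B^2\sqrt T$. Since $\min_\pi\widetilde R_\pi=0$, (a) follows.

For (b), take $c=\mu_*$. We have

$$T\,\mathbb E(\overline\mu-\mu_*)^2\le\sum_i\Gamma_i^2\,\mathbb E\tau_i\le\Big(\max_{i\ne*}\Gamma_i^2/\Delta_i\Big)\widetilde R_\pi.$$

By Cauchy–Schwarz, the right side of (4) is $O(1+\widetilde R_\pi^{1/2})$, uniformly in $\pi$ and $T$. Minimizing over $\pi$ gives $\inf_\pi\xi_\pi(T)=T\xi_*+O(1)$, and (b) follows. ∎

## Appendix C: Proof of Theorem 1

Let $\varepsilon=\varepsilon_{\mathcal P}(r)$, $u=\varepsilon\sqrt r$ and $\psi(x)=\min\{1,x^2/u^2\}$. Choose $g\in\mathcal P$ with $\mathbb E_g[X^2\psi(X)]\ge\varepsilon/2$. Multiplying by an independent random sign, we may assume that $g$ is symmetric.

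*A tied model.* Let $q_0$ put masses $1/4,1/2,1/4$ on $-b,0,b$. For a small $d>0$ depending only on $b$, there is a distribution $q_1$ on the same points with mean $3d$ and second moment $b^2/2+3d^2+3d$. The distributions

$$F_a=\tfrac13(g+\delta_0+q_a),\qquad a=0,1,$$

belong to $\mathcal P$. They have means $0$ and $d$ and equal mean-variance. Assign $F_0$ to $\lfloor K/2\rfloor$ arms and $F_1$ to the rest, so each type has at least $K/3$ arms. If $N_a$ counts the plays of type $a$, then

$$V=d^2N_0N_1/T\ge d^2\min\{N_0,N_1\}/2.$$

Suppose $\widetilde R_\pi\le d^2T\varepsilon/24$ on this model. For some type $a$, the event $\mathcal E=\{N_a\le T/2\}$ has probability at least $1/2$. Moreover, $\mathbb E[N_a\mathbb I_{\mathcal E}]\le T\varepsilon/12$. Some arm $i$ of this type therefore has $\mathbb E[\tau_i\mathbb I_{\mathcal E}]\le r\varepsilon/4$. By Markov's inequality, the event

$$\mathcal A=\{\tau_i\le\min(r\varepsilon,T/2)\}$$

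has probability at least $1/4$.

*A perturbed model.* In the law of arm $i$ only, replace $g$ by

$$g'=(1-\psi/8)\,g+(\mathbb E_g\psi/8)\,\delta_0.$$

This moves mass to zero, so the new law belongs to $\mathcal P$. By symmetry, its mean is unchanged. Its mean-variance falls by $\mathbb E_g[X^2\psi]/24\ge\varepsilon/48$.

To compare the two laws of arm $i$, reveal the mixture component, assigning the moved mass to the second component. The likelihood ratio is $1-\psi/8$, $1+\mathbb E_g\psi/8$ and $1$ on the three components. The $\chi^2$-divergence is therefore at most

$$\frac{\mathbb E_g\psi^2}{64}\le\frac{\beta_{\mathcal P}(u)}{64u^2}=\frac1{64r\varepsilon}.$$

For $\lfloor r\varepsilon\rfloor$ independent rewards, the total variation distance is at most $\frac12(e^{1/64}-1)^{1/2}<1/8$.

The event $\mathcal A$ depends on arm $i$ only through its first $\lfloor r\varepsilon\rfloor$ rewards. It thus has probability at least $1/8$ in the perturbed model, where consequently

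$$\widetilde R_\pi\ge\frac18\cdot\frac T2\cdot\frac\varepsilon{48}.$$

One of the two models has $\widetilde R_\pi\ge\min\{d^2/24,1/768\}\,T\varepsilon$. By (1), $T\varepsilon$ is at least a constant multiple of $T^{2/3}$. Lemma 2(a) completes the proof. ∎

## Appendix D: Proof of Lemma 3

(a) For $s\le L$ we have $|S_s|=\lceil K2^{-s}\rceil\le2K2^{-s}$. Each score takes two plays, so the total is at most $8Kn_k\sum_s(3/4)^s\le32Kn_k$.

(b) Let $z_{i,s}$ be the average of arm $i$ in round $s$. In the last round in which it takes part, arm $*$ is either removed or alone. In both cases $\ell\le c_s\le z_{*,s}$. Summing over the possible rounds and applying Lemma 1(a),

$$\mathbb E(\ell-\xi_*)_+\le\sum_{s\ge0}\frac{6n_k\lambda_k}{(3/2)^sn_k}=18\lambda_k.$$

(c) Let $\zeta$ be an average of $m=an_k$ scores minus its expectation, where $a\ge1$. Put $\phi(x)=e^x-1-x$. Bennett's bound and Lemma 1(c) give

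$$\log\mathbb E\exp(\pm x(W-w)/h)\le3\bar\beta_k\phi(x)/h,\qquad x\ge0.$$

Take $x=\theta_j/\sqrt a$. Then $\phi(x)\le\phi(\theta_j)/a\le2^{j+1}/a$, so

$$\log\mathbb E\exp\Big(\pm\frac{\theta_j\sqrt a}{6\lambda_k}\zeta\Big)\le\frac{2^j\bar\beta_k}{\lambda_k}\le2.$$

Since $2e^2<15$,

$$|\zeta|\preceq\frac{6\lambda_k}{\theta_j\sqrt a}.\tag{5}$$

Let $w_i$ be the expected score of arm $i$, and let $\zeta_{i,s}=z_{i,s}-w_i$. Let $v_s=\min_{i\in S_s}w_i$, attained at $i_s$. Define

$$A_s=\frac2{|S_s|}\sum_{i\in S_s}|\zeta_{i,s}|,\qquad D_s=A_s+|\zeta_{i_s,s}|.$$

At least half of the arms are kept, so some kept arm has $|\zeta_{i,s}|\le A_s$. Hence $v_{s+1}\le c_s+A_s$. If $i_s$ is kept, then $v_{s+1}=v_s$. Otherwise $c_s\le v_s+|\zeta_{i_s,s}|$. In either case,

$$v_{s+1}\le\min\{v_s,c_s\}+D_s.$$

Iterating gives $w_J\le\ell+D$, where $D=\sum_sD_s$. Applying (5) conditionally on $S_s$ gives $D_s\preceq18(2/3)^{s/2}\lambda_k/\theta_j$. Summing gives $D\preceq100\lambda_k/\theta_j$. Finally, $\xi_J\le w_J+5\bar\beta_k$ by Lemma 1(b). ∎

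## Appendix E: Proof of Theorem 2

By Lemma 2(a), it suffices to bound $\widetilde R$. If $r<(1+B)^6$, use (2) with $H=T$ and $J=*$. We may therefore assume $u_k\ge1+B$ for all $k$.

For the analysis, let the policy continue forever. Generate an independent copy of Search$(k)$ for every $k$, with output $(J^{(k)},\ell^{(k)})$ and error $D^{(k)}$. Let $\mathcal S_k$ be the event that the policy runs this copy. The copy is independent of $\mathcal S_k$.

Let $(J_k,\ell_k)$ be the pair held after stage $k$. Let $\zeta_k$ be $z_k$ minus its conditional expectation at the start of stage $k$, with $\zeta_0=0$.

Let $k^*$ be the first index with $\lambda_k\ge\varepsilon$, and put $\bar\lambda=\lambda_{k^*}$. Then

$$\bar\lambda\le2\max\{\varepsilon,r^{-1/3}\}.$$

For $k=k^*+j$ with $j\ge0$, we have $\beta_{f_i}(u_k)\le\varepsilon$ and $u_k^{-2}\le r^{-1/3}\le\lambda_0$. Thus $\bar\beta_k\le2\bar\lambda=2^{1-j}\lambda_k$, and both Lemma 3(c) and (5) apply.

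*Late searches are rare.* For $k=k^*+j$, we claim that

$$\xi_{J_k}\le\ell_k+260\lambda_k+D^{(k)}+|\zeta_k|.\tag{$\star$}$$

If stage $k$ includes a search, this follows from Lemma 3(c). Otherwise $z_k\le\ell_k+250\lambda_k$, and it follows from Lemma 1(b).

A search in stage $k+1$ requires

$$\ell_k+500\lambda_k<z_{k+1}\le\xi_{J_k}+|\zeta_{k+1}|.$$

By $(\star)$, this forces $U=D^{(k)}+|\zeta_k|+|\zeta_{k+1}|$ to exceed $240\lambda_k$. But $U\preceq(100+6+12)\lambda_k/\theta_j$, so $\mathbb P[\mathcal S_{k+1}]\le15e^{-2\theta_j}$. Equivalently,

$$\mathbb P[\mathcal S_{k^*+j}]\le15\cdot4^{-j},\qquad j\ge1.$$

In particular, there are almost surely finitely many searches. Let $J_\infty$ be the final arm.

*The time spent on other arms.* Stages $0,\dots,k$ use at most $68Kn_k=68T\lambda_k$ plays. Only $J_\infty$ is played after the last search, so the number $H$ of other plays satisfies

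$$\mathbb EH\le68T\bar\lambda\Big(1+\sum_{j\ge1}2^j\,\mathbb P[\mathcal S_{k^*+j}]\Big)\le CT\bar\lambda.$$

*The quality of the final arm.* The value $\ell_{k^*}$ is one of $\ell^{(0)},\dots,\ell^{(k^*)}$. Lemma 3(b) gives

$$\mathbb E(\ell_{k^*}-\xi_*)_+\le\sum_{k\le k^*}18\lambda_k\le36\bar\lambda.$$

With $(\star)$, this yields $\mathbb E\Delta_{J_{k^*}}\le C\bar\lambda$. For $k>k^*$, Lemma 3(b) and (c) give $\mathbb E\Delta_{J^{(k)}}\le C\lambda_k$. By independence,

$$\mathbb E\Delta_{J_\infty}\le\mathbb E\Delta_{J_{k^*}}+\sum_{k>k^*}\mathbb P[\mathcal S_k]\,\mathbb E\Delta_{J^{(k)}}\le C\bar\lambda.$$

Substituting the bounds on $\mathbb EH$ and $\mathbb E\Delta_{J_\infty}$ in (2) proves the theorem. ∎

## Appendix F: Proof of Lemma 4

(a) We may assume that the lower limit is a finite number $c$. Along a subsequence, choose $g_n$ with $\xi(g_n)\le x_n$ and $I(f^{(n)},g_n)\to c$. Choose $M$ with $f^{(n)}([-M,M])\ge1/2$ for all $n$. Data processing gives

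$$I(f^{(n)},g_n)\ge-\tfrac12\log g_n([-M,M])-\log2.$$

Hence $g_n([-M,M])\ge c'>0$, and

$$c'\big(|\mu(g_n)|-M\big)_+^2\le\sigma^2(g_n)\le x_n+\mu(g_n).$$

The means and variances of the $g_n$ are therefore bounded. A further subsequence converges weakly to some $g$. Its means converge by uniform integrability, and Fatou's lemma gives $\xi(g)\le x$. The KL divergence is jointly lower semicontinuous under weak convergence [25], so $I(f,g)\le c$.

(b) The same argument with constant sequences shows that a finite infimum is attained. It is thus positive when $x<\xi(f)$. For any $g$ of finite variance and $\alpha\in(0,1)$, let $g_\alpha=(1-\alpha)g+\alpha\delta_y$ with $y=\mu(g)+1/(2-2\alpha)$. Then

$$\xi(g_\alpha)=\xi(g)-\alpha\sigma^2(g)-\frac{\alpha}{4(1-\alpha)},\qquad I(f,g_\alpha)\le I(f,g)-\log(1-\alpha).\tag{6}$$

Taking $g=f$ and $\alpha$ near one proves finiteness. Letting $\alpha\to0$ proves the claim about strict inequality.

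(c) Let $X_1,X_2,\dots$ be the rewards of arm $i$. Put $y=\mu_i+\frac12$ and $U_t=(X_t-y)^2/\mathbb E(X_1-y)^2$. For $\kappa\in[0,1]$, the product

$$L_n(\kappa)=\prod_{t\le n}(1-\kappa+\kappa U_t)$$

is a nonnegative martingale with mean one. Let $\hat\kappa$ maximize $L_n$. Since $L_n(\hat\kappa)\ge1$, the weights $q_t=[n(1-\hat\kappa+\hat\kappa U_t)]^{-1}$ are well defined. First-order optimality in the directions of $\kappa=0$ and $\kappa=1$ gives $\sum_tq_t\le1$ and $\sum_tq_tU_t\le1$.

Let $g=\sum_tq_t\delta_{X_t}+(1-\sum_tq_t)\delta_y$. By (3), $\xi(g)\le\xi_i$. Hence

$$n\,\underline I(\widehat f_{i,n},\xi_i)\le nI(\widehat f_{i,n},g)\le\log L_n(\hat\kappa).$$

The polynomial $L_n$ is a nonnegative combination of the terms $\kappa^m(1-\kappa)^{n-m}$. Each term is at most $\binom nm^{-1}$, which is $n+1$ times its integral over $[0,1]$. Thus $L_n(\hat\kappa)\le(n+1)\int_0^1L_n$. The integral is a nonnegative martingale with mean one. By Ville's inequality, it stays below $r$ with probability at least $1-1/r$. ∎

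## Appendix G: Proof of Theorem 3

By Lemma 2(b), consistency implies $\mathbb E[T-\tau_*]=o(T^a)$ for every $a>0$, on every model with a unique best arm.

Fix $i\ne*$, $\alpha\in(0,1/2)$, and a finite-variance $g$ with $\xi(g)<\xi_*$ and $I(f_i,g)<\infty$. Let $\mathbb P'$ refer to the model with $f_i$ replaced by $g$. Put $n=\lfloor(1-2\alpha)\log T/I(f_i,g)\rfloor$, and let $\Lambda_n$ be the log-likelihood ratio of $f_i$ to $g$ on the first $n$ rewards of arm $i$. Then

$$\mathbb P[\tau_i\le n]\le\mathbb P[\Lambda_n>(1-\alpha)\log T]+T^{1-\alpha}\frac{\mathbb E'[T-\tau_i]}{T-n}.$$

The first term vanishes by the law of large numbers, and the second by consistency. By Lemma 4(b), $\mathbb P[\tau_i\ge c\log T]\to1$ for every $c<1/I_i$. Also $\tau_*/T\to1$ in probability, and

$$\sum_i\tau_i\Delta_i+V\ge\frac{\tau_*}T\sum_{i\ne*}\tau_i(\Delta_i+\Gamma_i^2).$$

Hence $\liminf\widetilde R_\pi/\log T\ge C^*(\mathcal F)$. Lemma 2(b) transfers the bound to $R_\pi$. ∎

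## Appendix H: Proof of Theorem 4

(a) Fix $\alpha\in(0,1/2)$. By Lemma 4(a), there is $\nu>0$ such that, for each $i\ne*$,

$$\underline I(g,\xi_*+2\nu)\ge(1-\alpha)I_i$$

whenever the distribution functions of $g$ and $f_i$ are uniformly within $\nu$. By the Dvoretzky–Kiefer–Wolfowitz inequality [26], $\widehat f_{i,n}$ fails this condition with probability at most $2e^{-2n\nu^2}$.

Let $N_i$ be the smallest integer such that $\eta_i(n)\ge\xi_*+2\nu$ for all $n\ge N_i$. For large $T$, every $n\ge\log r/((1-2\alpha)I_i)$ satisfies $n(1-\alpha)I_i\ge\log(r(n+1))$. For such $n$, it follows that $\mathbb P[N_i>n]\le\sum_{m\ge n}2e^{-2m\nu^2}$. Therefore

$$\mathbb EN_i\le\frac{\log r}{(1-2\alpha)I_i}+O(1),\qquad \mathbb P[N_i\ge n_0]=o(1/T).$$

Consider three exceptional events:

- $\eta_*(n)>\xi_*$ for some $n$. This has probability at most $K/T$ by Lemma 4(c).
- $N_i\ge n_0$ for some $i\ne*$. This has probability $o(1/T)$.
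- $J=*$ and $z>\xi_*+\nu$. For large $T$, this has probability at most $e^{-\nu/(6\lambda_0)}=o(1/T)$ by Lemma 1(a).

Suppose none of them occurs, and take $T$ large enough that $\gamma\le\nu$. Step 1 plays an arm $i\ne*$ only while its count is below $N_i$, so $J=*$. Since $z+\gamma\le\xi_*+2\nu$, the same restriction holds in step 3. The policy then commits to $*$, and $\tau_i\le N_i$.

Thus $\mathbb E\tau_i\le\mathbb EN_i+O(1)$. Use $\widetilde R\le\sum_i(\Delta_i+\Gamma_i^2)\mathbb E\tau_i$, apply Lemma 2(b), and let $\alpha\to0$. This proves the upper bound, and hence consistency. Theorem 3 gives the matching lower bound.

(b) Put $\bar\beta=\beta_{\mathcal P}(u_0)+u_0^{-2}$. Since $u_0\ge r^{1/6}$, there is $r_0$, depending only on $\mathcal P$, such that $r\ge r_0$ implies $u_0\ge1+B$ and $5\bar\beta\le\gamma/2$. For $r<r_0$, the claim follows from (1), Lemma 2(a), and (2) with $H=T$ and $J=*$. Assume $r\ge r_0$.

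Steps 1–3 take at most $2Kn_0=2T\lambda_0$ plays. Let $\zeta$ be $z$ minus its conditional expectation given step 1. By Lemma 1(c),

$$\mathbb E\zeta^2\le18\lambda_0\bar\beta\le2\lambda_0\gamma.$$

Suppose the policy commits to $J\ne*$ and the event of Lemma 4(c) holds for arm $*$. Then $\xi_*\ge z+\gamma$, and Lemma 1(b) gives

$$\Delta_J\le\xi_J-z-\gamma\le|\zeta|-\gamma/2\le\zeta^2/(2\gamma).$$

Therefore

$$\mathbb E[\Delta_J\mathbb I_{\{\text{commit}\}}]\le\lambda_0+(1+B)^2/r.$$

If the policy does not commit, it runs MV-SV on fresh rewards. The bounds on $\mathbb EH$ and $\mathbb E\Delta_{J_\infty}$ from Appendix E then hold conditionally, with $\varepsilon=\varepsilon_{\mathcal P}(r)$. Combining the two cases in (2), and using (1) and Lemma 2(a), proves (b). ∎
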